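# Finding Heavy Facets: Non-negative Source Separation Without Independence

Claude

*Autonomous unpublished manuscript*

## Abstract

Blind source separation asks for an unknown matrix $A$ given samples of $x=Ay$. Polynomial-time algorithms are known when the sources $y_j$ are independent, when they are very sparse, or when some samples contain a single source. Non-negative sources are identifiable without these assumptions, but the known estimators solve non-convex problems or enumerate the facets of a polytope. We give a polynomial-time algorithm that recovers $A$ exactly from dependent non-negative sources of any constant density. Apart from non-degeneracy, we assume only that the source vector is subgaussian. Following Ge and Zou, we find facets that are filled with data and intersect them. The main step is a geometric theorem. For an isotropic subgaussian vector, the directions in which it is bounded below by a constant have a cover of polynomial size, and this cover can be computed from samples.

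## 1 Introduction

Many measurements are sums of non-negative contributions from hidden sources. We observe independent copies of $x=Ay\in\mathbb R^m$, where $A\in\mathbb R^{m\times r}$ has full column rank and $y\in\mathbb R^r$ is a non-negative random vector. Both $A$ and the law of $y$ are unknown. The goal is to find the columns of $A$ up to order and positive scaling. The problem is called non-negative source separation, or complete dictionary learning with non-negative coefficients. In applications the sources are seldom independent.

**Example 1.** In spectroscopy, the columns of $A$ are the spectra of pure compounds and $y$ lists their concentrations. A specimen contains many compounds, and those produced by the same reaction tend to appear together.

**Example 2.** In a generative network, $y$ is the last layer of rectified units and $A$ is the output layer. A constant fraction of the units fire on each sample, and all of them are driven by the same earlier layers.

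Known efficient algorithms rely on one of three kinds of structure. The first is an exact identity among moments, usually coming from independence (Frieze et al., 1996; see Plumbley, 2002, and Mesters & Zwiernik, 2024, for related identifiability results). The second is *separability*, which asks that every source appear alone in some sample (Donoho & Stodden, 2003; Arora et al., 2012). Wu et al. (2019) use it for the two-layer case of Example 2. If sources are active independently with probability $1/2$, such a sample has probability $r2^{-r}$.

The third is random sparsity. Spielman et al. (2012) and Sun et al. (2017) assume independent supports. Barak et al. (2015) and Ma et al. (2016) allow dependence, provided that pairs of sources rarely co-occur and non-square moments vanish. Li & Liang (2017) allow strong correlations but need an initial estimate of $A$. Awasthi & Vijayaraghavan (2018) ask whether dictionaries can be learned efficiently when supports are arbitrary. Their algorithm, for signed coefficients and overcomplete dictionaries, still needs some samples with random supports.

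For dense and dependent non-negative sources, the theory stops at identifiability. The smallest enclosing simplex is correct when the data are sufficiently scattered (Lin et al., 2015), even with noise (Barbarino et al., 2025). Computing it is a non-convex problem, and the convex reformulation of Lin et al. (2018) begins by enumerating facets. Abdolali & Gillis (2021) show that it is enough to have many samples on each facet, and find those facets by enumeration or integer programming. This leaves a computational question: *can dense, dependent, non-negative sources be separated in polynomial time?*

Our starting point is the work of Ge & Zou (2015) on non-negative matrix factorization. They observed that a face containing data is easier to find than a general subspace, because it lies on the boundary of the convex hull. Given a *center*, which is a point inside the hull of the data on that face, convex programming recovers the face. Intersecting faces then gives vertices that never appear in the data. They try every data point as a center, and their generative analysis uses about $(4d)^d$ samples for faces with $d$ vertices. In our setting $d$ is proportional to $r$.

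**Our Results** We answer the question positively for subgaussian sources of any constant density. If each facet of the cone generated by $A$ carries a constant fraction of the data and is non-degenerate, we recover $A$ exactly in polynomial time (Theorem 4.1). We need no moment identity, no separability, no initial estimate and no bound on the condition number of $A$.

The result follows from an algorithm that lists all well-filled facets of the support of any subgaussian distribution with well-conditioned covariance (Theorem 6.1). For comparison, robust subspace recovery needs more than a $1-1/r$ fraction of the data to lie on a hyperplane (Hardt & Moitra, 2013). List-decodable subspace recovery reaches small error when the inliers are anti-concentrated (Bakshi & Kothari, 2021). That typically fails here, since other facets cut out a constant fraction of the inliers.

We also treat two broad generative models in which Ge and Zou's subset-separability condition, in quantitative form, suffices for polynomial time (Theorem 7.1). One of them restricts only the pairwise statistics of the support.

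**Organization** Section 2 describes the geometry, and Section 3 gives our assumptions. Section 4 states the algorithm and the main theorems. Sections 5 and 6 explain its two main parts, and Section 7 treats generative models. The main text gives the ideas, and the appendix has the full proofs.

## 2 Geometric intuition

The samples lie in the cone generated by the columns of $A$. We use *facet* for a face of codimension one, and also for its hyperplane. A sample is on facet $j$ exactly when $y_j=0$, and column $j$ spans the intersection of the other $r-1$ facets. At constant density we may never see the same support twice. Nevertheless, each facet holds a constant fraction of the samples.

Suppose the data have been whitened. We will see that the hull of the samples on a facet contains a ball of constant radius around their mean, so this mean can serve as a center. A typical sample is about $\sqrt r$ away from it, and we cannot compute the mean without knowing which samples are on the facet.

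A constant-accuracy estimate of the facet's normal is enough to break this circle, because the mean of a thin slab around the facet is close to the mean of the facet. The normal is also a special direction: along it, the data never fall more than a constant below their mean. We show that a subgaussian distribution has few such directions.

**Conventions** Throughout, $r\ge2$ and $K\ge1$ is a known constant. We write $C$ for constants that depend only on $K$ and, where present, an accuracy $\epsilon$. Samples are exact real vectors. We count singular value decompositions, linear programs and semidefinite programs of polynomial size as polynomial time.

A vector $X$ is *$K$-subgaussian* if $\mathbb E e^{c\cdot(X-\mathbb EX)}\le e^{K\|c\|^2/2}$ for all $c$.

Let $H_k$ be the orthonormal Hermite polynomials. Let $h_k(g)$ be the symmetric tensor with $\langle h_k(g),v^{\otimes k}\rangle=H_k(v\cdot g)$ for unit $v$. For a standard Gaussian $G$ and any scalar random variable $f$, Bessel's inequality gives $\|\mathbb E[f\,h_k(G)]\|_F^2\le\mathbb Ef^2$.

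For a tensor $T$ with modes $0,\dots,k$, let $T^{(i)}$ be its flattening with rows indexed by mode $i$. We write $\|T\|_{(i)}$ for the spectral norm of $T^{(i)}$, and $\operatorname{Sym}T$ for the symmetrization of $T$ over modes $1,\dots,k$.

## 3 Spread distributions and filled facets

Our proof needs subgaussian tails only for some averaged version of the data.

**Definition 3.1 (spread).** A random vector $X\in\mathbb R^r$ is *$K$-spread* if:

1. $\operatorname{Cov}(X)\preceq KI$ and $\mathbb E\|X-\mathbb EX\|^4\le Kr^2$.
2. For some $\sigma$-field $\mathcal G$, the *core* $X'=\mathbb E[X\mid\mathcal G]-\mathbb EX$ is $K$-subgaussian and has $\operatorname{Cov}(X')\succeq I/K$.

A centered subgaussian vector with well-conditioned covariance is its own core. The algorithm is never told what the core is.

The next two definitions adapt Ge and Zou's notion of a properly filled facet to distributions. Our center need not be a data point.

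**Definition 3.2 (filled facet).** Let $\ell(x)=u\cdot x+\theta$ with $\|u\|=1$, and suppose $\ell(X)\ge0$ almost surely. The hyperplane $F=\{\ell=0\}$ is a *$K$-filled facet*, with center $\mu_F=\mathbb E[X\mid X\in F]$, if:

1. $\Pr[X\in F]\ge1/K$.
2. $\mathbb E\big[\,|w\cdot(X-\mu_F)|\ \big|\ X\in F\big]\ge1/K$ for every unit $w\perp u$.
3. $\Pr[0<\ell(X)\le t]\le Kt$ for all $t>0$.

Condition 1 bounds the density away from one. Condition 2 says that the data on the facet vary in every direction within it. Condition 3 keeps the other data from piling up just above it.

**Definition 3.3 (general position).** The sources are in *general position* if, for each fixed $c\in\mathbb R^r$, almost surely $c\cdot y=0$ implies $c_iy_i=0$ for all $i$.

This holds whenever the nonzero entries have a joint density given the support. Without it the data could fill additional facets, and different choices of $r$ facets could explain them equally well.

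## 4 An algorithm for dependent sources

We state the subgaussian case first. Here $y_{-j}$ denotes $y$ with coordinate $j$ removed.

**Theorem 4.1.** *Let $y\ge0$ be $K$-subgaussian and in general position. Suppose that for every $j$ and every $t>0$,*
$$\Pr[y_j=0]\ge\frac1K,\qquad \operatorname{Cov}(y_{-j}\mid y_j=0)\succeq\frac1KI,\qquad \Pr[0<y_j\le t]\le Kt.$$
*Let $A$ be any matrix of full column rank. Algorithm 1 uses $r^C$ samples of $Ay$ and runs in time $\operatorname{poly}(m)\,r^C$. With probability at least $0.9$, it returns the columns of $A$ exactly, up to order and positive scaling.*

Since $A$ is arbitrary, the hypotheses need only hold after some rescaling of the sources. The theorem is a special case of the following one.

**Theorem 4.2.** *The same conclusion holds if $y\ge0$ is $K$-spread and in general position, and each hyperplane $\{y_j=0\}$ is a $K$-filled facet.*

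> **Algorithm 1: Separating sources.** Each of Steps 1–4 uses fresh samples.
>
> 1. Restrict to the span of the samples. Subtract the empirical mean and whiten by the empirical covariance.
> 2. Run Algorithm 2 to get a list of approximate normals.
> 3. Run Algorithm 3 to get a list of hyperplanes, and map them back to the original coordinates.
> 4. Keep a hyperplane only if it equals the linear span of the samples that lie on it. Remove duplicates.
> 5. Intersect each set of $r-1$ remaining hyperplanes. Orient the resulting lines so that the samples have non-negative coefficients.

**Our approach** The analysis has four parts.

- **Comparing with a Gaussian.** The data can be coupled with a Gaussian that is correlated with them in every direction. A Gaussian is unbounded below, so wherever the data are bounded below, a higher-order term of the coupling must compensate.
- **Making the comparison computable.** The higher-order terms are represented by tensors with two bounded flattenings. A semidefinite program finds tensors with the same properties.
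- **Finding normals.** Random contractions of these tensors give a polynomial list that approximates every facet normal.
- **Finding and intersecting facets.** An approximate normal gives a center, and a linear program at the center gives the exact facet.

## 5 Finding approximate normals

In this section and the next, $X$ is $K$-spread and $\|\mathbb EX\|\le1$. Call a unit vector $u$ *one-sided* if $u\cdot X\ge-2K$ almost surely.

**Theorem 5.1.** *For every $\epsilon\in(0,1)$, Algorithm 2 uses $r^C$ samples and time. With probability at least $0.98$, its output contains a vector within distance $\epsilon$ of every one-sided direction.*

In particular, the one-sided directions have an $\epsilon$-cover of polynomial size. This fails under subexponential tails. For a standard Gaussian $g\in\mathbb R^d$, the matrix $X=(gg^T-I)/\sqrt2$ is isotropic and subexponential in dimension $r=d(d+1)/2$. Every $ww^T$ with $\|w\|=1$ is one-sided, so a cover of small constant radius has size $e^{\Omega(\sqrt r)}$.

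**Comparing with a Gaussian** The moment tensors of a subgaussian vector can have very large flattenings, so we do not use them. We use cross moments with a Gaussian instead.

**Lemma 5.2.** *There is a coupling of $X$ with a standard Gaussian $G\in\mathbb R^r$ such that $\mathbb E[XG^T]=\kappa I$, where $\kappa=(8K^5)^{-1/2}$.*

This can also be deduced from the subgaussian comparison theorem of van Handel (2025). We give a short direct proof. For the coupling constructed in that proof, let $M_k=\mathbb E[X\otimes h_k(G)]$.

**Lemma 5.3.** *For every $k\ge2$ there is a tensor $T_k$ with $\operatorname{Sym}T_k=M_k$ and*
$$\max\big(\|T_k\|_{(0)},\|T_k\|_{(1)}\big)\le k\,2^{k/2}\sqrt K.$$

A noisy view of $d$ coordinates of $G$ carries $O(d)$ bits of information. By subgaussianity, it explains only $O(d)$ of the total variance of the core. So $M_k$ is small on every subspace, in the same way that a sparse graph has few edges inside every vertex set. Such a graph can be oriented with bounded degrees, and we split $M_k$ by an analogous argument. The device goes back to Varopoulos (1974); see Pisier (2011) for a non-commutative version.

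**Making the comparison computable** We cannot observe the Gaussian partner of a sample. For each sample we solve for a linear functional that imitates evaluation at this partner. Diakonikolas et al. (2025) also obtain semidefinite certificates from subgaussianity alone, for the purpose of bounding moments.

Set $\epsilon_0=\epsilon/6$ and $N=\lceil((2K+4)/(\kappa\epsilon_0))^2\rceil$. Let $q=(H_N-H_{N-1})/\sqrt2$. The Hermite recurrence gives
$$q^2=1+\sum_{k=1}^{2N}a_kH_k,\qquad a_1=-\sqrt N.$$
Define the constants
$$\tau=\Big(\sum_{k=1}^{2N}|a_k|\Big)^{-1},\quad \eta=\frac{\tau}{2K+1},\quad \Lambda=2N2^N\sqrt K,\quad \rho=\frac{\tau}{2\Lambda},\quad J=\Big\lceil\frac{2\ln(1/\epsilon_0)}{\rho^2}\Big\rceil.$$

Given samples $X_1,\dots,X_n$, the variables are tensors $T_2,\dots,T_{2N}$ and linear functionals $L_1,\dots,L_n$ on polynomials in $g\in\mathbb R^r$ of degree at most $2N$. Put $T_1=\kappa I$. The constraints are
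$$
\begin{aligned}
&L_s(1)=1,\qquad L_s(p^2)\ge0 &&(s\le n,\ \deg p\le N),\\
&\Big\|\tfrac1n\textstyle\sum_sL_s(h_k)\Big\|_F\le\eta &&(1\le k\le2N),\\
&\Big\|\tfrac1n\textstyle\sum_sX_s\otimes L_s(h_k)-\operatorname{Sym}T_k\Big\|_F\le\eta &&(1\le k\le2N),\\
&\|T_k\|_{(0)}\le\Lambda,\qquad\|T_k\|_{(1)}\le\Lambda &&(2\le k\le2N).
\end{aligned}\tag{P}
$$
This is a semidefinite program of polynomial size.

**Lemma 5.4.** *For $n=r^C$, the following holds with probability at least $0.99$. The program (P) is feasible. For every solution, every one-sided $u$, and every unit $v$ with $u\cdot v\ge\epsilon_0$, some $k\in\{2,\dots,2N\}$ has $|T_k(u,v,\dots,v)|\ge\tau$.*

**Finding correlated directions** We contract a tensor with a Gaussian and wait for an unusually large component along the desired direction. This idea is taken from Ma et al. (2016).

> **Algorithm 2: Finding approximate normals.** Solve (P), and then run $r^C$ independent trials. Each trial starts from $V=\{0\}$ and performs Steps 1–3 a total of $J$ times.
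>
> 1. Pick $k\in\{2,\dots,2N\}$ uniformly. Draw a tensor $\Xi$ of order $k-1$ with independent standard Gaussian entries.
> 2. Let $(a,b)$ be a top pair of singular vectors of the matrix $T_k(\cdot,\cdot,\Xi)$.
> 3. Flatten $T_k(a,b,\cdot)$ into an $r\times r^{k-2}$ matrix. Pick one of its left singular vectors $w$ uniformly, and replace $V$ by $V+\operatorname{span}(w)$.
>
> Each trial ends by adding an $\epsilon_0$-net of the unit ball of $V$ to the output.

**Lemma 5.5.** *Suppose $u,v$ are unit vectors and $|T_k(u,v,\dots,v)|\ge\tau$ for some $k\in\{2,\dots,2N\}$. With probability at least $r^{-C}$, one pass through Steps 1–3 gives $|w\cdot v|\ge\rho$.*

We apply the last two lemmas with $v$ pointing along the part of $u$ outside $V$. Each successful pass shrinks this part by a constant factor, so a constant number of successes suffices.

## 6 Finding facets and their intersections

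> **Algorithm 3: Finding filled facets.** The input is the list from Algorithm 2, for a small constant $\epsilon=\epsilon(K)$. Draw $r^C$ fresh samples $X_s$. For each $u'$ in the list and each $t\in\sqrt\epsilon\,\mathbb Z$ with $|t|\le3K$:
>
> 1. Let $\hat\mu$ be the mean of the samples with $u'\cdot X_s\le t$, if there are any.
> 2. Minimize $\ell'(\hat\mu)$ over affine functions $\ell'(x)=a\cdot x+a_0$, subject to $a\cdot u'=1$ and $\ell'(X_s)\ge0$ for all $s$.
> 3. If there is an optimum, output the hyperplane $\{\ell'=0\}$.

Geometrically, the linear program moves from $\hat\mu$ in the direction $-u'$ until it leaves the hull of the data. When the exit point is a center of a facet, that facet is the only supporting hyperplane through it. This is why constant accuracy in $u'$ leads to an exact answer.

**Theorem 6.1.** *Algorithms 2 and 3 use $r^C$ samples and time. With probability at least $0.96$, their output contains every $K$-filled facet of $X$.*

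The list may contain other hyperplanes. By general position, the samples on a hyperplane $\{c\cdot y=0\}$ vanish on the whole support of $c$. They can span the hyperplane only if this support is a single coordinate. Step 4 of Algorithm 1 therefore leaves exactly the $r$ true facets, and their intersections give $A$.

**Running time.** After whitening, the algorithm solves one semidefinite program and $r^C$ linear programs and singular value problems, each of size $r^C$.

## 7 Subset-separable generative models have filled facets

Ge & Zou (2015) show that subset-separability is necessary for a non-negative factorization to be unique. In our notation, it says that for all $i\ne j$ some sample has $y_i>0$ and $y_j=0$. Its quantitative form is
$$\Pr[y_i>0,\ y_j=0]\ge1/K\qquad\text{for all }i\ne j.\tag{S}$$
In the following two models, (S) implies that the facets are filled.

**Theorem 7.1.** *Suppose (S) holds and $y$ follows one of the models below. Then the conclusion of Theorem 4.1 holds.*

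*(a) Rectified sources. The vector $y=\max(g,0)$ is $K$-subgaussian, and $g$ has a positive $C^1$ density $p$ with Fisher information $\mathbb E[\nabla\log p\,\nabla\log p^T]\preceq KI$.*

*(b) Dependent supports. Here $y_i=s_iv_i$, where $s\in\{0,1\}^r$ has any law with $\operatorname{Cov}(s)\preceq KI$. The values $v_i\in[0,K]$ are independent of each other and of $s$, and have densities bounded by $K$.*

Model (a) includes $g=f(z)+\sigma\xi$, where $z,\xi$ are independent standard Gaussians, $\sigma>0$ is a constant, and $f$ is an $O(1)$-Lipschitz network of any depth. It also includes Markov random fields with density $e^{-U}$ and $I/K\preceq\nabla^2U\preceq KI$. In model (b), the joint behavior of three or more support coordinates is unrestricted. The value distributions are unknown and may be bounded away from zero.

**Discussion** For non-negative sources of constant density, a tail bound can take the place of independence. The exponent in our running time grows rapidly with $K$, so the algorithm is not practical as it stands. The results concern noiseless data and matrices of full column rank, and they do not settle the signed, overcomplete question of Awasthi and Vijayaraghavan. It would be interesting to obtain an exponent independent of $K$, and to allow densities that tend to zero or one.

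## A Detailed analysis for finding approximate normals

### A.1 The Gaussian coupling

In this appendix, subgaussianity is used through one standard inequality (see Russo & Zou, 2016). Mutual information is measured in nats.

**Lemma A.1.** *If $X'$ is centered and $K$-subgaussian, then for every random variable $Z$,*
$$\mathbb E\|\mathbb E[X'\mid Z]\|^2\le2K\,I(X';Z).$$

*Proof.* Let $D(z)$ be the relative entropy of the law of $X'$ given $Z=z$ with respect to the law of $X'$. The Donsker–Varadhan inequality gives
$$c\cdot\mathbb E[X'\mid Z=z]\le D(z)+K\|c\|^2/2$$
for every $c$. Take $c=\mathbb E[X'\mid Z=z]/K$ and average over $z$. ∎

*Proof (of Lemma 5.2).* Let $X'$ be the core. Let $\mathcal C$ be the set of matrices $\mathbb E[X'G^T]$ over all couplings of $X'$ with a standard Gaussian. Couplings form a convex, weakly compact set. The cross moment is continuous on this set, because both marginals have finite second moments. So $\mathcal C$ is convex and compact.

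To prove $\kappa I\in\mathcal C$, it therefore suffices to find, for each matrix $B$, a coupling with
$$\langle B,\mathbb E[X'G^T]\rangle\ge\kappa\operatorname{tr}B.$$
Write $B=\sum_{i=1}^r\sigma_ie_if_i^T$, where $(e_i)$ and $(f_i)$ are orthonormal bases and $\sigma_1\ge\dots\ge\sigma_r\ge0$. Put $\xi_i=e_i\cdot X'$ and $\delta=1/(2K^3)$.

We observe the $\xi_i$ in this order through white noise. With $\beta$ a Brownian motion independent of $X'$, set
$$dY_t=\xi_i\,dt+d\beta_t\qquad\text{for }(i-1)\delta<t\le i\delta.$$
Let $\mathcal F_t$ be the filtration of $Y$. The innovation theorem (Fujisaki et al., 1972) says that subtracting from such an observation the conditional mean of its square-integrable drift leaves a standard Brownian motion. Thus $dW_t=dY_t-\mathbb E[\xi_i\mid\mathcal F_t]\,dt$ defines a standard Brownian motion, and
$$G=\delta^{-1/2}\sum_i(W_{i\delta}-W_{(i-1)\delta})f_i$$
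is a standard Gaussian. Since $\beta$ is independent of $X'$, for every $d\ge i$ we have
$$m_i:=\mathbb E[\xi_i\,(f_i\cdot G)]=\delta^{-1/2}\int_{(i-1)\delta}^{i\delta}\mathbb E\operatorname{Var}(\xi_i\mid\mathcal F_t)\,dt\ \ge\ \sqrt\delta\ \mathbb E\operatorname{Var}(\xi_i\mid\mathcal F_{d\delta}).$$

Let $Z$ be the vector of the first $d$ increments $Y_{i\delta}-Y_{(i-1)\delta}$. The rest of $\mathcal F_{d\delta}$ consists of Brownian bridges independent of $(X',Z)$, so we may condition on $Z$ alone. The capacity bound for the Gaussian channel gives
$$I(X';Z)\le\sum_{i\le d}\tfrac12\ln(1+\delta\operatorname{Var}\xi_i)\le d\delta K/2.$$
By Lemma A.1,
$$\sum_{i\le d}\mathbb E\operatorname{Var}(\xi_i\mid Z)\ge\frac dK-K^2\delta d=\frac d{2K}.$$
Hence $\sum_{i\le d}m_i\ge d\sqrt\delta/(2K)=\kappa d$ for every $d$. Summation by parts gives
$$\langle B,\mathbb E[X'G^T]\rangle=\sum_i\sigma_im_i\ge\kappa\sum_i\sigma_i\ge\kappa\operatorname{tr}B.$$

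So some coupling has $\mathbb E[X'G^T]=\kappa I$. Extend it to $X$ by drawing $G$ given $X'$ with fresh randomness. Then
$$\mathbb E[X\varphi(G)]=\mathbb E[X'\varphi(G)]\tag{1}$$
for every polynomial $\varphi$ with $\mathbb E\varphi(G)=0$. In particular $\mathbb E[XG^T]=\kappa I$. ∎

*Proof (of Lemma 5.3).* By (1), $M:=M_k=\mathbb E[X'\otimes h_k(G)]$. Bessel's inequality gives $\|M\|_{(0)}\le\sqrt K$.

For a subspace $V$, let $M|_V$ be $M$ with modes $1,\dots,k$ projected onto $V$. We first show that
$$\big\|M|_V\big\|_F^2\le2^kK\dim V.\tag{2}$$
Let $Z=(P_VG+G')/\sqrt2$, where $G'$ is an independent standard Gaussian on $V$. Then $Z$ is a standard Gaussian on $V$. For unit $v\in V$, Mehler's formula gives $\mathbb E[H_k(v\cdot Z)\mid G,X']=2^{-k/2}H_k(v\cdot G)$. So the degree-$k$ Hermite coefficient tensor of $\mathbb E[X'\mid Z]$ is $2^{-k/2}M|_V$. Bessel's inequality, Lemma A.1 and data processing give
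$$2^{-k}\big\|M|_V\big\|_F^2\le\mathbb E\|\mathbb E[X'\mid Z]\|^2\le2K\,I(G;Z)=K\ln2\cdot\dim V.$$
This proves (2).

Let $\mathcal D$ be the compact convex set of tuples $S=(S_1,\dots,S_k)$ with $\sum_iS_i=M$ and $\|S_i\|_{(0)}\le\sqrt K$. For $\Gamma\succeq0$ with $\operatorname{tr}\Gamma=1$, define
$$\Phi(S,\Gamma)=\sum_{i=1}^k\big\langle\Gamma,\ S_i^{(i)}(S_i^{(i)})^T\big\rangle.$$
This function is continuous, convex in $S$, and linear in $\Gamma$.

Fix $\Gamma$, with eigenvalues $\gamma_b$, and write modes $1,\dots,k$ in its eigenbasis. Assign the entry $M_{a,b_1,\dots,b_k}$ to $S_i$, where $i$ is the first position at which $\gamma_{b_i}$ is smallest. Each $S_i^{(0)}$ is obtained from $M^{(0)}$ by zeroing columns, so $S\in\mathcal D$. Let $V_t$ be spanned by the eigenvectors with eigenvalue above $t$. By (2),
$$\Phi(S,\Gamma)=\sum_{a,b_1,\dots,b_k}M_{a,b_1,\dots,b_k}^2\min_i\gamma_{b_i}=\int_0^\infty\big\|M|_{V_t}\big\|_F^2\,dt\le2^kK\int_0^\infty\dim V_t\,dt=2^kK.$$

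By the minimax theorem, a single $S\in\mathcal D$ has $\Phi(S,\Gamma)\le2^kK$ for all $\Gamma$. Taking $\Gamma$ of rank one gives $\|S_i\|_{(i)}^2\le2^kK$ for every $i$. Exchange modes $1$ and $i$ in $S_i$, and let $T_k$ be the sum of the resulting tensors. Then $\operatorname{Sym}T_k=\operatorname{Sym}M=M$, and both norm bounds follow from the triangle inequality. ∎

### A.2 The semidefinite program

*Proof (of Lemma 5.4).* For the analysis, extend the samples to independent pairs $(X_s,G_s)$ from the coupling. Let $L_s$ be evaluation at $G_s$, and take $T_k$ from Lemma 5.3. The first and last constraints of (P) hold.

The other two constraints compare empirical averages with their expectations. By Cauchy–Schwarz and the fourth moment bound,
$$\mathbb E\big[(1+\|X\|^2)\,\|h_k(G)\|_F^2\big]\le Cr^{k+1}.$$
For $n=r^C$, Chebyshev's inequality shows that with probability at least $0.99$ these constraints hold and the sample mean $\bar X$ has norm at most $2$.

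Now take any solution, and any $u,v$ as in the statement. Almost surely every sample is in the support of $X$, so $2K+u\cdot X_s\ge0$. Also $L_s(q(v\cdot g)^2)\ge0$. Expanding $q^2$ and using the constraints,
$$
\begin{aligned}
0&\le\frac1n\sum_s(2K+u\cdot X_s)\,L_s\big(q(v\cdot g)^2\big)\\
&\le2K+u\cdot\bar X+\sum_{k=1}^{2N}a_kT_k(u,v,\dots,v)+(2K+1)\eta/\tau\\
&\le2K+3-\sqrt N\kappa\epsilon_0+\sum_{k=2}^{2N}a_kT_k(u,v,\dots,v).
\end{aligned}
$$
Since $\sqrt N\kappa\epsilon_0\ge2K+4$, the last sum is at least $1$. Since $\sum_k|a_k|=1/\tau$, some $k\ge2$ has $|T_k(u,v,\dots,v)|\ge\tau$. ∎

### A.3 Random contractions

We use the following bound (Tropp, 2015, Theorem 4.1.1). For fixed $r\times r$ matrices $B_\alpha$ and independent standard Gaussians $\xi_\alpha$,
$$\mathbb E\Big\|\sum_\alpha\xi_\alpha B_\alpha\Big\|\le\sqrt{2\nu\ln(2r)},\qquad \nu=\max\Big(\Big\|\sum_\alpha B_\alpha B_\alpha^T\Big\|,\ \Big\|\sum_\alpha B_\alpha^TB_\alpha\Big\|\Big).$$

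*Proof (of Lemma 5.5).* The right $k$ is picked with constant probability. Write $T=T_k$ and $\Xi=\xi\,v^{\otimes(k-1)}+\Xi'$, where $\Xi'$ is orthogonal to $v^{\otimes(k-1)}$. The scalar $\xi$ is a standard Gaussian independent of $\Xi'$. Then
$$R:=T(\cdot,\cdot,\Xi)=\xi R_0+R',\qquad R_0=T(\cdot,\cdot,v^{\otimes(k-1)}),\qquad R'=T(\cdot,\cdot,\Xi').$$
By hypothesis, $\|R_0\|\ge\tau$.

For the matrix slices of $T$, the parameter $\nu$ equals $\max(\|T\|_{(0)}^2,\|T\|_{(1)}^2)\le\Lambda^2$. Since $R'=\mathbb E[R\mid\Xi']$, Jensen's inequality gives $\mathbb E\|R'\|\le\Lambda\sqrt{2\ln(2r)}$. By Markov's inequality, independence and the Gaussian tail, with probability at least $r^{-C}$ we have both
$$\|R'\|\le2\Lambda\sqrt{2\ln(2r)}\qquad\text{and}\qquad\xi\ge(8\Lambda/\tau)\sqrt{2\ln(2r)}.$$

On this event $\|R'\|\le\xi\tau/4$. The top singular pair has $a^TRb=\|R\|\ge3\xi\tau/4$, and so $a^TR_0b\ge\tau/2$.

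Let $S$ be the flattening of $T(a,b,\cdot)$. The last inequality implies $\|S^Tv\|\ge\tau/2$, while $\|S\|_F\le\|T\|_{(0)}\le\Lambda$. In terms of the singular values $\sigma_i$ and left singular vectors $w_i$ of $S$,
$$\sum_i\sigma_i^2(w_i\cdot v)^2\ge\tau^2/4,\qquad\sum_i\sigma_i^2\le\Lambda^2.$$
So some $w_i$ has $|w_i\cdot v|\ge\rho$. It is picked with probability at least $1/r$. ∎

*Proof (of Theorem 5.1).* Condition on the event of Lemma 5.4, and fix a one-sided $u$. During a trial, let $z=u-P_Vu$. If $\|z\|\ge\epsilon_0$, then $v=z/\|z\|$ satisfies $u\cdot v=\|z\|\ge\epsilon_0$.

By Lemmas 5.4 and 5.5, the next pass gives $|w\cdot v|\ge\rho$ with conditional probability at least $r^{-C}$. In that case the new squared distance from $u$ to $V$ is at most
$$\|z-(z\cdot w)w\|^2\le(1-\rho^2)\|z\|^2.$$
The distance never increases, and $(1-\rho^2)^J\le\epsilon_0^2$. Since $J$ is a constant, a trial outputs a point within $2\epsilon_0$ of $u$ with probability at least $p=r^{-C}$.

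To handle all directions at once, let $U$ be a maximal set of one-sided directions with pairwise distances greater than $4\epsilon_0$. A trial outputs at most $C$ points, because $\dim V\le J$. Each point is within $2\epsilon_0$ of at most one element of $U$. Taking expectations gives $p|U|\le C$.

After $\lceil p^{-1}\ln(100C/p)\rceil$ trials, with probability at least $0.99$ every element of $U$ is within $2\epsilon_0$ of the output. By maximality of $U$, every one-sided direction is then within $6\epsilon_0=\epsilon$ of the output. ∎

## B Detailed analysis for finding facets and their intersections

We first show that the center of a filled facet lies well inside the hull of the samples on it.

**Lemma B.1.** *Draw at least $Cr$ samples. With probability at least $0.99$, for every $K$-filled facet $F$, the convex hull of the samples on $F$ contains $\{x\in F:\|x-\mu_F\|\le1/(4K)\}$.*

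*Proof.* Fix a unit vector $w$ parallel to $F$. Let $Z=w\cdot(X-\mu_F)$, conditioned on $X\in F$. It has mean zero, so Condition 2 gives $\mathbb E\max(Z,0)\ge1/(2K)$. Also $\mathbb EZ^2\le\operatorname{Var}(w\cdot X)/\Pr[X\in F]\le K^2$. By Cauchy–Schwarz,
$$\frac1{2K}\le\frac1{4K}+K\sqrt{\Pr[Z>1/(4K)]}.$$
So the set $\{x\in F:w\cdot(x-\mu_F)>1/(4K)\}$ has unconditional probability at least $1/(16K^5)$.

Intersections of a hyperplane with a halfspace have VC dimension $O(r)$. By the net theorem of Haussler & Welzl (1987), with probability at least $0.99$, $Cr$ samples meet every such set of probability at least $1/(16K^5)$. On this event, no direction $w$ separates a point of the stated ball from the samples on $F$. ∎

**Lemma B.2.** *Assume the conclusion of Lemma B.1. Let $F=\{\ell=0\}$ be a $K$-filled facet with unit normal $u$. If $\|u'-u\|\le1/2$ and $\|\hat\mu-\mu_F\|<1/(16K)$, then the linear program in Algorithm 3 has the unique optimum $\ell^*=\ell/(u\cdot u')$.*

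*Proof.* We have $u\cdot u'\ge1/2$ and $\|u'\|\le3/2$, and $\ell^*$ is feasible. The point $z=\hat\mu-\ell^*(\hat\mu)u'$ lies on $F$, and
$$\|z-\mu_F\|\le4\|\hat\mu-\mu_F\|<1/(4K).$$
So a neighborhood of $z$ in $F$ lies in the hull of the samples.

Any feasible $\ell'$ is non-negative on this neighborhood. Its normalization gives
$$\ell'(\hat\mu)-\ell^*(\hat\mu)=\ell'(z)\ge0.$$
If equality holds, then $\ell'$ vanishes on the whole neighborhood, and hence on $F$. It is then a multiple of $\ell$, and the normalization forces $\ell'=\ell^*$. ∎

*Proof (of Theorem 6.1).* Condition on the success of Algorithm 2. Algorithm 3 considers polynomially many halfspaces $S=\{x:u'\cdot x\le t\}$, all independent of its samples. Take the sample size to be a sufficiently large polynomial. By Chebyshev's inequality and a union bound, with probability at least $0.99$ we have $\|\hat\mu-\mathbb E[X\mid X\in S]\|\le\epsilon$ for all these halfspaces of probability at least $1/(2K)$. Assume this event and that of Lemma B.1.

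Let $F=\{\ell=0\}$ be any $K$-filled facet, with $\ell(x)=u\cdot x+\theta$. Since
$$(\mathbb E\ell(X))^2\Pr[X\in F]\le\operatorname{Var}\ell(X)\le K,$$
we have $0\le\mathbb E\ell(X)\le K$, and therefore $-1\le\theta\le K+1\le2K$. Thus $u$ is one-sided, and the list contains some $u'$ with $\|u'-u\|\le\epsilon$. The grid contains some $t$ with $\sqrt\epsilon\le t+\theta\le2\sqrt\epsilon$. Let $S$ be the corresponding halfspace.

Except with probability $2K\epsilon$, we have $|(u'-u)\cdot X|\le\sqrt\epsilon$. In that case $X\in F$ implies $X\in S$, and $X\in S$ implies $\ell(X)\le3\sqrt\epsilon$. By Condition 3,
$$\Pr[X\in S\triangle F]\le2K\epsilon+3K\sqrt\epsilon\le5K\sqrt\epsilon.$$
For small $\epsilon$, this gives $\Pr[X\in S]\ge1/(2K)$.

By Cauchy–Schwarz, $\|\mu_F-\mathbb EX\|\le K$. Hence $\mathbb E(w\cdot(X-\mu_F))^2\le2K^2$ for every unit $w$. Since $\mathbb E[(X-\mu_F)\mathbf 1_F]=0$,
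$$\big\|\mathbb E[X\mid X\in S]-\mu_F\big\|=\frac{\big\|\mathbb E[(X-\mu_F)(\mathbf 1_S-\mathbf 1_F)]\big\|}{\Pr[X\in S]}\le2K\sqrt{10K^3\sqrt\epsilon}.$$
Choose $\epsilon=\epsilon(K)$ so that this bound plus $\epsilon$ is below $1/(16K)$. By Lemma B.2, the algorithm outputs $F$. The three failure probabilities sum to at most $0.04$. ∎

*Proof (of Theorem 4.2).* By Definition 3.1, $I/K\preceq\operatorname{Cov}(y)\preceq KI$. The fourth moment bound and Chebyshev's inequality show that, with probability at least $0.99$, the empirical covariance of $y$ in Step 1 is within a factor of $2$ of $\operatorname{Cov}(y)$, and the empirical mean is within $(2K)^{-1/2}$ of $\mathbb Ey$.

On this event the samples span the column space of $A$. Step 1 transforms a fresh sample into $X=Ly+x_0$, where $L$ is $r\times r$ with singular values in $[(2K)^{-1/2},(2K)^{1/2}]$, and $\|\mathbb EX\|\le1$.

Such a map preserves Definitions 3.1 and 3.2, with a larger constant that depends only on $K$. Only Condition 2 of Definition 3.2 needs comment. A unit vector $w$ parallel to the image of $\{y_j=0\}$ has the form $w=Lz$, with $z_j=0$ and $\|z\|\le\sqrt{2K}$. Since $(L^Tw)\cdot z=1$, we get $\|(L^Tw)_{-j}\|\ge(2K)^{-1/2}$, so the condition for $y$ applies.

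We run Algorithms 2 and 3 with the larger constant. By Theorem 6.1, with probability at least $0.96$ the list in Step 3 contains all $r$ true facets. By Lemma B.1, with probability at least $0.99$ they all pass Step 4.

Conversely, a hyperplane that passes Step 4 is a linear subspace $\{Ay:c\cdot y=0\}$ with $c\neq0$. The list is finite and independent of the samples in Step 4. By general position, almost surely every sample on this hyperplane has $y_i=0$ whenever $c_i\ne0$. These samples span $r-1$ dimensions, so $c$ has exactly one nonzero entry.

Thus exactly the true facets remain. The intersection of all but the $j$th is the line through column $j$ of $A$. Some sample has $y_j>0$, since the samples span the other facets, and this fixes the orientation. The total failure probability is at most $0.06$. ∎

*Proof (of Theorem 4.1).* We verify the hypotheses of Theorem 4.2 with a larger constant. Subgaussianity gives $\operatorname{Cov}(y)\preceq KI$ and $\mathbb E\|y-\mathbb Ey\|^4\le Cr^2$. Given $c$, choose $j$ with $|c_j|$ smallest. Then
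$$\operatorname{Var}(c\cdot y)\ge\Pr[y_j=0]\operatorname{Var}(c\cdot y\mid y_j=0)\ge\frac{\|c_{-j}\|^2}{K^2}\ge\frac{\|c\|^2}{2K^2}.$$
So $y$ is $C$-spread, with core $y-\mathbb Ey$.

Conditions 1 and 3 of Definition 3.2 are assumed. For Condition 2, let $F=\{y_j=0\}$, let $w$ be a unit vector with $w_j=0$, and let $Z=w\cdot(y-\mu_F)$ conditioned on $F$. Then $\mathbb EZ^2\ge1/K$. Subgaussianity and $\Pr[F]\ge1/K$ give $\mathbb EZ^4\le C$. Hölder's inequality,
$$\mathbb EZ^2\le(\mathbb E|Z|)^{2/3}(\mathbb EZ^4)^{1/3},\tag{3}$$
now gives $\mathbb E|Z|\ge1/C$. ∎

## C Generative models

*Proof (of Theorem 7.1).* In both models, (S) gives $\Pr[y_j=0]\ge1/K$. The nonzero entries have a joint density given the support, so the sources are in general position.

(a) We check the remaining hypotheses of Theorem 4.1. The density of $g_j$ is at most $\int|\partial_jp|=\mathbb E|\partial_j\log p|\le\sqrt K$. Hence $\Pr[0<y_j\le t]\le\sqrt K\,t$.

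Let $c$ be a unit vector with $c_j=0$, and let $t\in\mathbb R$. Moving $g$ along $c$ does not change $g_j$. Integrating by parts in this direction and using (S),
$$-\mathbb E\big[\mathbf 1\{g_j\le0\}\,(c\cdot y-t)\,(c\cdot\nabla\log p)\big]=\sum_{i\ne j}c_i^2\Pr[g_i>0,\ g_j\le0]\ge\frac1K.$$
There is no boundary term, because $(c\cdot y-t)p$ and its derivative along $c$ are integrable. Since $\mathbb E(c\cdot\nabla\log p)^2\le K$, Cauchy–Schwarz gives
$$\mathbb E\big[\mathbf 1\{y_j=0\}(c\cdot y-t)^2\big]\ge K^{-3}$$
for every $t$. Thus $\operatorname{Cov}(y_{-j}\mid y_j=0)\succeq K^{-3}I$, and Theorem 4.1 applies with constant $K^3$.

(b) We check the hypotheses of Theorem 4.2. Put $p_i=\Pr[s_i=1]\ge1/K$ and $D=\operatorname{diag}(\mathbb Ev_i)$. Then
$$\operatorname{Cov}(y)=D\operatorname{Cov}(s)D+\operatorname{diag}(p_i\operatorname{Var}v_i)\preceq CI.$$
The fourth moment bound holds because $0\le y_i\le K$.

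Take $\mathcal G$ to be generated by $v$. The core has independent bounded coordinates $p_i(v_i-\mathbb Ev_i)$, so it is $C$-subgaussian. A density bounded by $K$ forces $\operatorname{Var}v_i\ge1/(12K^2)$, so the core has covariance at least $I/C$. Hence $y$ is $C$-spread.

Condition 3 of Definition 3.2 follows from the density bound. For Condition 2, let $F=\{y_j=0\}$ and $p_i'=\Pr[s_i=1\mid s_j=0]$. By (S), $p_i'\ge1/K$ for $i\ne j$. For a unit vector $w$ with $w_j=0$, averaging over $s$ and applying Jensen's inequality gives
$$\mathbb E\big[\,|w\cdot(y-\mu_F)|\ \big|\ y_j=0\big]\ge\mathbb E\Big|\sum_{i\ne j}w_ip_i'(v_i-\mathbb Ev_i)\Big|.$$
The sum on the right has independent bounded terms, variance at least $1/(12K^4)$, and fourth moment at most $C$. By (3), its mean absolute value is at least $1/C$. So every coordinate facet is $C$-filled, and Theorem 4.2 applies. ∎
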